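# The landscape behind replica-symmetry breaking in the large deviations of the spherical 2-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian field of fixed variance $\Gamma>0$, the spherical 2-spin model typically has two stationary points, and almost surely at most $2N$. The large deviation function $\mathcal L(e)$ of its ground-state energy nevertheless has a branch $e_{\rm RSB}<e<e_c$ which the replica method reproduces only by breaking replica symmetry. We determine rigorously what the corresponding rare samples look like. Conditioned on a ground-state energy per spin of at least $e$, the landscape keeps exactly two stationary points for $e_{\rm typ}<e<e_{\rm RSB}$. For $e_{\rm RSB}<e<e_c$ it has $(0.740\ldots+o(1))\,n$ of them, where $n=(a^3N)^{1/4}$ and $a=a(e,\Gamma)$ is explicit. Almost all are saddles, and almost all pairs have the overlap $q_0$ of the replica solution. These statements hold with conditional probability tending to one. On the broken branch the rare samples have probability $\exp[-N\mathcal L(e)+\frac23(n^2-n)+O(N^\epsilon)]$. At the wall $e=e_c$ their probability is $N^{-N/6+o(N)}$.

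## I. Introduction

### A. Model

The ruggedness of a random function of many variables is usually diagnosed in one of two ways: by counting its stationary points, or by detecting replica-symmetry breaking (RSB). This paper concerns a simple model for which the two diagnoses appear to disagree,

$$H(\mathbf x)=-N\Big(\tfrac12\,\mathbf x\cdot J\mathbf x+\mathbf h\cdot\mathbf x\Big),\qquad \mathbf x\in\mathbb R^N,\quad|\mathbf x|=1. \tag{1}$$

Here $J$ belongs to the Gaussian Orthogonal Ensemble (GOE), with density proportional to $\exp(-N\,{\rm Tr}J^2/4)$ and eigenvalues $\lambda_1>\dots>\lambda_N$. The independent field $\mathbf h$ has independent centred Gaussian entries of variance $\Gamma/N$. The covariance of $H$ is thus $Nf(\mathbf x\cdot\mathbf x')$ with $f(q)=q^2/2+\Gamma q$.

We write $\mathbf x_0$ for the ground state, $e_{\min}=H(\mathbf x_0)/N$ for its energy per spin, and $\mathcal N$ for the number of stationary points. Almost surely $\mathcal N\le2N$, and there are at most two local minima [1].

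### B. Typical landscape

For fixed $\Gamma>0$, the energy $e_{\min}$ converges to $e_{\rm typ}=-\sqrt{1+\Gamma}$, and $\mathcal N=2$ with high probability [2,3]. Fyodorov and Le Doussal [2] computed the mean of $\mathcal N$. They found it to be of order $N$ for $\Gamma\sim N^{-1}$ and of order one for $\Gamma\sim N^{-1/3}$. Typical fluctuations in weak fields were analysed in [4–6].

### C. Large deviations of the ground-state energy and aim of the paper

Dembo and Zeitouni [7] proved a large deviation principle for $e_{\min}$ with speed $N$. Their large deviation function (LDF) departs from the replica-symmetric (RS) prediction of [2] on the interval

$$e_{\rm RSB}=-1-\frac{\Gamma}{2(1+\Gamma)}<e<e_c=-1,$$

where it reads

$$\mathcal L(e)=-\frac{(1-\gamma)(3-\gamma)}4-\frac12\ln\gamma,\qquad\gamma=-\frac{2(1+e)}\Gamma. \tag{2}$$

Lacroix-A-Chez-Toine, Fyodorov and Le Doussal [8] recovered (2) from an RSB ansatz. Their solution has overlap $q_0$ and Laplace parameter $s=-\sigma$, with

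$$q_0=\frac{\Gamma\gamma}{1-\gamma}\in(0,1),\qquad\sigma=\frac{(1-\gamma)^2}{\Gamma\gamma}. \tag{3}$$

They noted that this is surprising, since RSB is normally associated with exponentially many stationary points.

We ask what changes at $e_{\rm RSB}$ in the landscape of a sample that realises the deviation, and which points of that landscape have overlap $q_0$. Later rigorous work has extended leading-order large deviation results to mixed spherical models [9] and to Ising spins [10]. To our knowledge, neither the stationary points of the conditioned samples nor the corrections to (2) have been determined.

Section II states the results. Section III relates the conditioned model to a gas of eigenvalues with a movable wall, and solves the loop equation of that gas. Section IV contains a discussion. The remaining proofs are in the appendices: corrections to the LDF in Appendix A, the count of stationary points in Appendix B, and the point $e=e_c$ in Appendix C.

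## II. Main results

Throughout, $\Gamma>0$ and $e$ are fixed as $N\to\infty$. On the RSB branch we set

$$a=\sigma(1-q_0),\qquad n=(a^3N)^{1/4},\qquad d=\sqrt{a/N}. \tag{4}$$

### A. Landscape of the rare samples

**Theorem 1.** *Condition the model (1) on $e_{\min}\ge e$.*

*(i) If $e_{\rm typ}<e<e_{\rm RSB}$, then $\mathcal N=2$ with probability tending to one.*

*(ii) If $e_{\rm RSB}<e<e_c$, let $\mathcal N(v)$ count the stationary points with $H(\mathbf x)-H(\mathbf x_0)\le\frac v2(1-q_0)\sqrt{aN}$. For each $0<v\le\infty$, in probability,*

$$\frac{\mathcal N(v)}n\to\frac2\pi\int_0^v\frac{1+u}{\sqrt u}\,e^{-(1+u)^2/2}\,du. \tag{5}$$

*In particular $\mathcal N/n\to0.740\ldots$ If $\mathbf x,\mathbf x'$ are drawn independently and uniformly among the stationary points, then, in probability,*

$$\mathbf x\cdot\mathbf x'\to q_0,\qquad\mathbf x\cdot\mathbf x_0\to q_0,\qquad\sqrt N(2-\lambda_1)\to2\sqrt a. \tag{6}$$

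The RSB threshold is therefore the energy at which the conditioned landscape ceases to be topologically trivial. Beyond it, the one-step overlap pattern is realised by a polynomial number of saddles. The amplitude of that number vanishes as $(e-e_{\rm RSB})^{3/4}$.

### B. Probability of the rare samples

**Theorem 2.** *For $e_{\rm RSB}<e<e_c$ and every $\epsilon>0$,*

$$\ln\mathbb P(e_{\min}\ge e)=-N\mathcal L(e)+\tfrac23a^{3/2}N^{1/2}-\tfrac23a^{3/4}N^{1/4}+O(N^\epsilon). \tag{7}$$

*At the wall,*

$$\ln\mathbb P(e_{\min}\ge e_c)=-\big(\tfrac16+o(1)\big)N\ln N. \tag{8}$$

The correction in (7) equals $\frac23(n^2-n)$, so the same parameter controls the probability and the count.

### C. Mechanism

The following picture may guide the reader through the proofs. The ground state has a Lagrange multiplier larger than $\lambda_1$. Raising $e$ lowers this multiplier, and at $e_{\rm RSB}$ it meets the spectrum. From then on it presses on the spectral edge with a force $aN/2$.

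Displacing the edge by $\delta$ costs $N^2\delta^3/24$ [11], so the balance is reached at $\delta=2d$. The displaced layer contains of order $Nd^{3/2}=n$ eigenvalues. The conditioning also depletes the field along their eigenvectors, by just enough to let a finite fraction of the gaps carry a pair of saddles.

As a check, the left tail of the GOE Tracy–Widom law has logarithm $-t^3/24-t^{3/2}/(3\sqrt2)+O(\ln t)$ [12]. Adding $aN^{1/3}t/2$ and maximising over $t$ reproduces both corrections in (7). This is not a proof, because the maximum lies at $t\sim N^{1/6}$.

## III. Derivation of the auxiliary ensemble

Constants $C$ may change from line to line. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^\epsilon B$ w.o.p. for every $\epsilon>0$. Let $\rho_{\rm sc}$ be the semicircle law and $G(\lambda)=\int\rho_{\rm sc}(dx)/(\lambda-x)$, so that $G+1/G=\lambda$.

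We use three known facts about the GOE.

* **(G1) Concentration** [13]. The empirical spectral distribution function differs from that of $\rho_{\rm sc}$ by more than $\epsilon$ with probability at most $e^{-N^2/C_\epsilon}$ for large $N$. Moreover $\mathbb P(\|J\|>2+x)\le2e^{-Nx^2/4}$.
* **(G2) Rigidity** [14]. One has $\lambda_1-2\prec N^{-2/3}$ and $\sup_x|\#\{\lambda_j\le x\}-N\rho_{\rm sc}(-\infty,x]|\prec1$.
* **(G3) Association** [15]. The density of the ordered eigenvalues is log-supermodular. By the FKG inequality, decreasing functions of them are positively correlated.

### A. Secular equation and tilted measure

Let $w_j$ be the squared component of $\mathbf h$ along the $j$-th eigenvector of $J$. Almost surely, the stationary points are the vectors $\mathbf x=(\mu-J)^{-1}\mathbf h$ with

$$\sum_j\frac{w_j}{(\mu-\lambda_j)^2}=1. \tag{9}$$

The root above $\lambda_1$ gives the ground state, and the root below $\lambda_N$ gives the global maximum. By convexity, each gap contains zero or two roots. The energy of a stationary point is $-N\Psi(\mu)/2$, where

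$$\Psi(\mu)=\mu+\sum_j\frac{w_j}{\mu-\lambda_j},\qquad-2e_{\min}=\min_{\lambda>\lambda_1}\Psi(\lambda).$$

This representation also underlies [7]. We replace its minimum by an integral. For $\sigma>0$, define a probability measure on triples $(J,\mathbf h,\lambda)$ by

$$\mathbb Q_\sigma=Z_\sigma^{-1}\,\mathbf 1_{\lambda>\lambda_1}\,e^{-\sigma N\Psi(\lambda)/2}\,\mathbb P(dJ,d\mathbf h)\,d\lambda,$$

and denote its averages by $\langle\cdot\rangle$. Put $c=\sigma\Gamma$ and $y_j=\lambda-\lambda_j>0$. The integral over $\mathbf h$ is Gaussian, so under $\mathbb Q_\sigma$

$$w_j=\frac\Gamma N\,\frac{y_j}{y_j+c}\,\xi_j^2, \tag{10}$$

with independent standard Gaussians $\xi_j$ that are independent of $(J,\lambda)$. The same integration gives

$$Z_\sigma=\mathbb E\int_{\lambda_1}^\infty e^{NF_N(\lambda)}d\lambda,\qquad F_N(\lambda)=-\frac{\sigma\lambda}2+\frac1N\sum_j\ell(y_j),\qquad\ell(y)=\frac12\ln\frac y{y+c}.$$

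The function $\ell$ is negative, increasing and concave.

Two inequalities link $\mathbb Q_\sigma$ to the event $\mathcal A=\{e_{\min}\ge e\}$. For any event $\mathcal B$ determined by $(J,\mathbf h)$, and any $b>0$,

$$\mathbb P(\mathcal A\cap\mathcal B)\le\tfrac12\sigma N\,e^{-\sigma Ne}Z_\sigma\,\mathbb Q_\sigma(\mathcal B), \tag{11}$$

$$Z_\sigma\,\mathbb Q_\sigma\big(\lambda\ge0,\ -2e-b\le\Psi(\lambda)\le-2e\big)\le2|e|\,e^{\sigma N(e+b/2)}\,\mathbb P(\mathcal A). \tag{12}$$

For (11), integrate to the right of the minimiser of $\Psi$ and use $\Psi'\le1$. For (12), note that the event on the left implies $\mathcal A$ and $0\le\lambda\le\Psi(\lambda)\le2|e|$.

### B. Macroscopic description and the RS phase

For $\lambda\ge2$, let $F(\lambda)=-\sigma\lambda/2+\int\ell(\lambda-x)\rho_{\rm sc}(dx)$. This function is strictly concave, with $2F'(\lambda)=G(\lambda)-G(\lambda+c)-\sigma$. Let $\lambda_\sigma$ be its maximiser and $\phi_\sigma$ its maximum.

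**Lemma 1.** *The following hold uniformly for $\sigma$ in compact subsets of $(0,\infty)$. First, $N^{-1}\ln Z_\sigma\to\phi_\sigma$, and all moments of $\lambda$ and $\|J\|$ are bounded. Second, for each $\epsilon>0$, outside an event of exponentially small $\mathbb Q_\sigma$-probability, $|\lambda-\lambda_\sigma|\le\epsilon$, $\|J\|\le2+\epsilon$, and the spectral distribution function is within $\epsilon$ of that of $\rho_{\rm sc}$.*

*Proof.* On typical GOE samples $F_N\to F$ locally uniformly on $(2,\infty)$. Hence $Z_\sigma\ge e^{N\phi_\sigma-o(N)}$.

Since $N\lambda_1\ge{\rm Tr}J$, the weight $\int_{\lambda_1}^\infty e^{NF_N}$ is at most $2e^{-\sigma{\rm Tr}J/2}/(\sigma N)$, which is bounded in $L^2(\mathbb P)$. By (G1) and Cauchy–Schwarz, we may discard spectral distributions at any fixed distance $\epsilon'$ from $\rho_{\rm sc}$. The same argument, together with $F_N(\lambda)\le-\sigma\lambda/2$, bounds the moments.

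On the remaining samples $\lambda_1\ge2-o(1)$ as $\epsilon'\to0$. Truncating $\ell$ from below gives $F_N(\lambda)\le F(\max(\lambda,2))+o(1)$, uniformly in $\lambda>\lambda_1$. This yields the upper bound on $Z_\sigma$ and the concentration of $\lambda$. Finally, the weight is at most $e^{o(N)}Z_\sigma$ on these samples, so the event $\|J\|>2+\epsilon$ stays exponentially rare. ∎

For any $\sigma>0$, set $\gamma=G(2+c)$ and $a=\sigma-1+\gamma=-2F'(2)$. The function $a(\sigma)$ is strictly convex and vanishes at $0$ and at $\sigma_*=\Gamma/(1+\Gamma)$. By (10) and Lemma 1, $-\Psi(\lambda)/2$ converges in probability to

$$e(\sigma)=-\tfrac12\big[\lambda_\sigma+\Gamma G(\lambda_\sigma+c)\big].$$

There are two cases.

* For $\sigma<\sigma_*$ one has $\lambda_\sigma>2$. The number $x=G(\lambda_\sigma)$ satisfies $x(x-\sigma)=1/(1+\Gamma)$, and $-2e(\sigma)=x+\frac{1+2\Gamma}{(1+\Gamma)x}$. Thus $e(\sigma)$ increases from $e_{\rm typ}$ to $e_{\rm RSB}$.
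* For $\sigma>\sigma_*$ one has $\lambda_\sigma=2$ and $e(\sigma)=-1-\Gamma\gamma/2$. The parameters agree with (2)–(4), and $1-\gamma=\sigma q_0$. The identity $\int\ln(\lambda-x)\rho_{\rm sc}(dx)=G^2/2-\ln G$ gives $\sigma e-\phi_\sigma=\mathcal L(e)$.

**Proof of Theorem 1(i).** Let $e=e(\sigma)$ with $\sigma<\sigma_*$. Apply (12) at $\sigma'>\sigma$ with $b=4(e(\sigma')-e)$, and let $\sigma'\downarrow\sigma$. Together with (11), this gives $\mathbb P(\mathcal B|\mathcal A)\le e^{o(N)}\mathbb Q_\sigma(\mathcal B)$. We may therefore ignore exponentially rare events of $\mathbb Q_\sigma$.

Since $\lambda_\sigma>2$, we have $w_j\ge\xi_j^2/(CN)$. By Lemma 1, every $\mu\in[\lambda_N,\lambda_1]$ has at least $\epsilon^{3/2}N/C$ consecutive eigenvalues within distance $2\epsilon$. The corresponding $\xi_j^2$ sum to at least half their number. The left side of (9) is then at least $\epsilon^{-1/2}/C$, which exceeds $1$ for small $\epsilon$. No gap contains a root. ∎

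### C. Loop equation

Put $\delta=2-\lambda$. For $z\notin[0,\infty)$, define

$$m(z)=\frac1N\sum_j\frac1{y_j-z},\qquad X(z)=m(z)-\frac{\lambda-z}2,$$

$$\eta={\rm dist}(z,[0,\infty)),\qquad\zeta=\frac1{N\eta},\qquad r(z)=\frac{|z|+d}{\sqrt{|z|}}.$$

Note that ${\rm Im}X>0$ in the upper half-plane.

**Lemma 2.** *Fix $\tau>0$. Uniformly over bounded $\sigma>\sigma_*$ with $a\ge N^{-1/3+\tau}$, one has under $\mathbb Q_\sigma$*

$$\delta=2d+O_\prec(d/n),\qquad m(-c)=G(\lambda+c)+O_\prec(1/N). \tag{13}$$

*Simultaneously for all $z$ in a bounded set with $\eta\ge N^{-2}$,*

$$\mathcal E(z):=X^2-\frac{(\lambda-z)^2}4+1+\frac{d^2}z\prec\zeta(r+\zeta). \tag{14}$$

The moment estimate in Step 2 follows the method of Bourgade, Mody and Pain [16]. Here the vector field also moves $\lambda$, which allows the equation to locate the wall.

*Proof.* **Step 1: a bound on $\lambda$ from above.** Let $x=N^{-2/3+\epsilon}$. We have $F'(2+x)\le-a/2-\sqrt x/C$, and (G2) gives $F_N'(2+x)-F'(2+x)\prec1/(Nx)$ under $\mathbb P$. Hence the event

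$$\{\lambda_1\le2+x/2,\ F_N'(2+x)\le-a/2\}$$

holds w.o.p. under $\mathbb P$. Both this event and the weight $\int_{\lambda_1}^\infty e^{NF_N}$ are decreasing in the eigenvalues. By (G3), the event also holds w.o.p. under $\mathbb Q_\sigma$. On it, concavity gives $\mathbb Q_\sigma(\lambda>2+2x\,|\,J)\le e^{-aNx/2}$. So the negative part of $\delta$ is $O_\prec(N^{-2/3})$, and is $o(d)$ w.o.p.

**Step 2: integration by parts.** On $0<y_1<\dots<y_N$, the density of $(y,\lambda)$ is proportional to

$$\prod_{i<j}(y_j-y_i)\,\exp\Big(-\frac{\sigma N\lambda}2-\sum_jV(y_j)\Big),\qquad V(y)=\frac N4(\lambda-y)^2-\ell(y). \tag{15}$$

It vanishes on the boundary. Integrating by parts along $\mathcal V=\partial_\lambda+\sum_j\frac{y_j}{y_j-z}\partial_{y_j}$ gives $\langle\mathcal V\psi\rangle=\frac{N^2}2\langle D\psi\rangle$ for test functions $\psi$, where

$$D=z\big[m^2-(\lambda-z)m+1\big]+\frac{\sigma+zm'-T}N,\qquad T=\frac1N\sum_j\frac c{(y_j-z)(y_j+c)}.$$

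In particular $\langle D\rangle=0$. Rearranging gives

$$\mathcal E=\frac Dz-\frac{m'}N-\frac{1-\gamma-T}{Nz}. \tag{16}$$

All these quantities are bounded by a power of $N(1+|\lambda|)$. By Lemma 1 we may therefore estimate their moments as if $|\delta|$ were at most a small constant.

Let $I=N^{-1}\sum_j|y_j-z|^{-2}$. Set $z^\sharp=z$ if ${\rm Re}\,z\ge0$ and $z^\sharp=i|z|$ otherwise, and put $Y=|X(z^\sharp)|$. Since $|y-z|\ge|y-z^\sharp|$ for $y>0$, we have

$$I+\tfrac12\le Y/\eta,\qquad|X|\le3Y.$$

Using $|y_j/(y_j-z)|\le|z|/\eta$, we obtain

$$|\mathcal VD|+|\mathcal V\bar D|\le C\Big(\frac{|z|^2|X|I}\eta+|zm|+\frac{|z|^2(I+1)}{N\eta^2}\Big)\le C\frac{|z|^2}{\eta^2}\big(Y+\sqrt{|z|}+\zeta\big)^2.$$

Take $\psi=D^{k-1}\bar D^k$ and apply Hölder's inequality. For the $L^p(\mathbb Q_\sigma)$ norm with $p=2k$, this gives

$$\|D/z\|_p\le C_p\,\zeta\big(\|Y\|_p+\sqrt{|z|}+\zeta\big). \tag{17}$$

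**Step 3: closing the estimate.** At $z=-c$ the quantity $Y$ is bounded, so $m^2-(\lambda+c)m+1=O(1/N)$ in $L^p$. Lemma 1 selects the root $G(\lambda+c)$. This proves the second part of (13), in $L^p$.

Next, $T=c\,(m(z)-m(-c))/(z+c)$ and $m-1=X-(\delta+z)/2$. Since $T$ is bounded near $z=-c$, it follows that

$$|1-\gamma-T|\le C\big(|X|+|z|+|\delta|+|m(-c)-\gamma|\big). \tag{18}$$

Combining (16)–(18) with $|m'|\le I$ gives

$$\|\mathcal E\|_p\le C_p\,\zeta\big(\|Y\|_p+\sqrt{|z|}+\|\delta\|_p+\zeta\big).$$

The definition of $\mathcal E$ gives $Y^2\le C(r^2+|\delta|)+|\mathcal E(z^\sharp)|$. Solving the resulting quadratic inequality for $\|Y\|_p$, we find

$$\|\mathcal E(z)\|_p\le C_p\,\zeta\big(r+\|\delta\|_p^{1/2}+\zeta\big). \tag{19}$$

At $z=-d$ the number $X$ is real, so

$$0\le X(-d)^2=2d-\delta+\tfrac14(\delta-d)^2+\mathcal E(-d). \tag{20}$$

At this point $\zeta=\sqrt d/n$, and $n\ge N^{3\tau/4}$. Step 1, (19) and (20) therefore give $\|\delta\|_p\le C_p(d+\sqrt{d\|\delta\|_p})$, and hence $\|\delta\|_p\le C_pd$. As $r^2\ge4d$, Markov's inequality and a polynomial net in $z$ yield (14).

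**Step 4: position of the wall.** On the region $\mathcal D=\{d/4\le|z|\le4d,\ |\arg z|\ge\pi/4\}$, equation (14) reads

$$X^2=-\frac{z^2+\delta z+d^2}z+O_\prec(d/n).$$

Step 1 and (20) give $-o(d)\le\delta\le2d+O_\prec(d/n)$. Both roots of $z^2+\delta z+d^2$ thus lie in $\mathcal D$, at a distance of order $d$ from its boundary. By Rouché's theorem $X^2$ has two zeros in $\mathcal D$, so $X$ has exactly one. By conjugation symmetry this zero is real, say $z=-u$. There

$$\delta=u+d^2/u+O_\prec(d/n)\ge2d-O_\prec(d/n),$$

which completes (13). ∎

### D. Return to the conditioned measure

Fix $e=e(\sigma)$ with $\sigma>\sigma_*$. By (10), $\Psi(\lambda)=\lambda+B|\xi|^2/N$, where $B$ depends only on $y$ and $\xi/|\xi|$. By (13) and Chebyshev's inequality, with probability at least $1/2$ one has $\lambda=2+O(N^{-1/2})$ and $B=\Gamma\gamma+O(N^{-1/2})$.

The event in (12) with $b=1/N$ then asks the independent variable $|\xi|^2$ to lie in an interval of length $1/B$, within $O(\sqrt N)$ of $N$. This has probability at least $N^{-1/2}/C$. Equations (11) and (12) give

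$$\ln\mathbb P(\mathcal A)=\ln Z_\sigma-\sigma Ne+O(\ln N),\qquad\mathbb P(\mathcal B|\mathcal A)\le CN^{3/2}\,\mathbb Q_\sigma(\mathcal B). \tag{21}$$

It remains to compute $Z_\sigma$ and to prove Theorem 1(ii) w.o.p. under $\mathbb Q_\sigma$. This is done in Appendices A and B.

## IV. Discussion and conclusion

In the spherical 2-spin model, replica-symmetry breaking in the large deviations does come with a proliferation of stationary points. Their number grows as $N^{1/4}$, so the complexity, defined on the exponential scale, does not detect them. They are created by a displacement of the spectral edge of order $N^{-1/2}$, which also produces the fractional powers of $N$ in (7).

Our results concern fixed $e\ne e_{\rm RSB}$ and fixed $\Gamma$. The parameter $n$ is of order one when $e-e_{\rm RSB}\sim N^{-1/3}$. We expect $\mathcal N$ to have a non-trivial limit law in that window, but have not proved it. The proofs also rely on the secular equation and do not cover mixed models. It would be interesting to know whether their RSB branches are accompanied by a similar layer of soft modes.

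## Appendix A: Corrections to the large deviation function

We prove (7) by integrating in $\sigma$, starting just above $\sigma_*$. Fix a small $\tau>0$ and work in the range of Lemma 2. There $\sqrt d=a/n$ and $Nda=n^2$.

### 1. Mean position of the wall

On the circle $|z+d|=d/2$, Lemma 2 gives $X^2=X_0^2+O_\prec(d/n)$, with $X_0=(z+d)/\sqrt{-z}$. Hence $X=\pm X_0+O_\prec(\sqrt d/n)$, with one sign on the whole circle. The sign is $+$, because ${\rm Im}X>0$ at the top of the circle. Cauchy's formula then gives

$$X(-d)\prec\sqrt d/n,\qquad m'(-d)=d^{-1/2}+O_\prec(1/a).$$

Inserting these estimates, together with (16) and (18), into (20), we obtain

$$\delta=2d-\frac1{N\sqrt d}-\frac{D(-d)}d+O_\prec\Big(\frac1{aN}\Big).$$

Since $\langle D\rangle=0$,

$$\langle\delta\rangle=2a^{1/2}N^{-1/2}-a^{-1/4}N^{-3/4}+O\big(N^{\tau-1}/a\big). \tag{A1}$$

### 2. Initial value

Define $\sigma_0>\sigma_*$ by $a(\sigma_0)=N^{-1/3+\tau}$, so that $n=N^{3\tau/4}$. We claim that

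$$\ln Z_{\sigma_0}=N\phi_{\sigma_0}+O(N^{2\tau}). \tag{A2}$$

For the lower bound, restrict the integral to $\lambda\in[2+d,2+2d]$. There (G2) gives $F_N=F+O_\prec(1/N)$ under $\mathbb P$, while $F\ge\phi_{\sigma_0}-Cda$.

For the upper bound, work under $\mathbb Q_{\sigma_0}$. Use (14) with the inequality $X\ge-|X|$ on the negative axis. For $4d\le u\le4d+c$, this gives

$$m(-u)\ge G(\lambda+u)-O_\prec\big(d^2u^{-3/2}+(Nu)^{-1}\big).$$

Integrating over $u$ yields $NF_N(\lambda+4d)\le NF(\lambda+4d)+O_\prec(n)$. Lemma 2 also gives

$$2F_N'(\lambda+4d)=m(-4d)-m(-4d-c)-\sigma_0=O(a).$$

By concavity, $NF_N(\lambda)\le N\phi_{\sigma_0}+Cn^2$ w.o.p. This event, together with $|\delta|\le3d$, carries at least half of $Z_{\sigma_0}$. That proves (A2).

### 3. Integration

We have $\partial_\sigma\ln Z_\sigma=-\frac N2\langle\lambda+\Gamma m(-c)\rangle$ and $\partial_\sigma\phi_\sigma=-1-\Gamma\gamma/2$. Moreover $a'(\sigma)=1+\Gamma G'(2+c)$, which is positive for $\sigma\ge\sigma_*$. Expanding (13) to first order in $\delta$ gives

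$$\partial_\sigma\big(\ln Z_\sigma-N\phi_\sigma\big)=\frac N2\,a'(\sigma)\langle\delta\rangle+O(N^\tau).$$

By (A1) and (A2),

$$\ln Z_\sigma=N\phi_\sigma+\tfrac23a^{3/2}N^{1/2}-\tfrac23a^{3/4}N^{1/4}+O(N^{2\tau}).$$

Since $\tau$ is arbitrary, (21) gives (7). ∎

## Appendix B: Counting the stationary points

Fix $\sigma>\sigma_*$ and work under $\mathbb Q_\sigma$. With $t=\lambda-\mu$, equation (9) becomes

$$S(t):=\sum_j\frac{w_j}{(y_j-t)^2}=1.$$

We use the scales $L=\lfloor N^{1/10}\rfloor$ and $K=\lfloor N^{1/100}\rfloor$, and the exponent $\theta=1/1000$. We put $t_*=dN^{-2\theta}$ and $y_*=N^{-1/4}$.

### 1. Density of eigenvalues

For $t\in[t_*,1/2]$, define $\rho=\rho(t)>0$ by

$$\pi^2\rho^2=\frac{(t+d)^2}t-\frac{(t+2d)^2}4.$$

Then $\rho$ is comparable to $r(t)$, with $\pi\rho=r(t)(1+O(t))$, and $N\rho t\gg L^2$.

**Lemma 3.** *Simultaneously for these $t$, and for complex $p$ with $|p|\le10L$ and ${\rm Im}\,p>0$,*

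$$\rho^{-1}X\big(t+p/(N\rho)\big)=i\pi+O_\prec(1/{\rm Im}\,p). \tag{B1}$$

*Every interval $[\alpha,\beta]\subset[-5L,5L]$ contains $\beta-\alpha+O_\prec(1)$ of the points $N\rho(y_j-t)$.*

*Proof.* For $\eta\ge N^{-2}$, Lemma 2 gives $X^2+\pi^2\rho^2\prec\zeta(\rho+\zeta)+\rho^2/L$, and here $\rho/L\le10\zeta$. Since ${\rm Im}X>0$, we have $|X+i\pi\rho|\ge\max(\pi\rho,|X-i\pi\rho|)$. Hence $X-i\pi\rho\prec\zeta$, which is (B1). The bound extends to smaller $\eta$, because $|X'|\le{\rm Im}X/\eta$ and $\eta\,{\rm Im}X$ increases with $\eta$.

The left side of (B1) has residue $-1$ at each rescaled eigenvalue. Shift $\alpha$ and $\beta$ by at most $1$, so that they are at distance at least $1/(2N)$ from these poles. Integrate around the rectangle of half-height $L$ over $[\alpha,\beta]$. The part with $|{\rm Im}\,p|\le N^{-5}$ is negligible, and (B1) gives $-2\pi i(\beta-\alpha)+O_\prec(1)$ for the rest. ∎

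We also record a cruder bound. For $t_*\le u\le y_*$, equation (14) gives

$$\#\{y_j\le u\}\le2Nu\,|X(iu)|\prec Nu\,r(u),\qquad\frac1N\sum_{y_j\le y_*}\frac1{y_j+u}\prec N^{-1/8}. \tag{B2}$$

The second estimate follows from the first by a dyadic sum.

### 2. Location of the roots

Let $dN^\theta\le t\le1/2$. By Lemma 3, at least $N^\theta$ eigenvalues lie within $N^\theta/(N\rho)$ of $t$. W.o.p., the corresponding $\xi_j^2$ sum to at least half their number. By (10),

$$S(t)\ge\frac{Nt\rho^2}{CN^\theta}\ge\frac{N^\theta}C>1.$$

For $1/2\le t\le y_N$, the argument given for Theorem 1(i) shows that $S(t)>1$, since the nearby weights are at least $\xi_j^2/(CN)$. By (B2), only $o(n)$ gaps lie below $dN^{-\theta}$.

It therefore suffices to study the *main range* $dN^{-\theta}\le t\le dN^\theta$. It contains $O(nN^{3\theta/2})$ eigenvalues.

### 3. Reduction to a local problem

A *block* consists of consecutive eigenvalues $y_k,\dots,y_{k+L+1}$, with $y_k$ in the main range. Put

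$$\Delta=\frac{y_{k+L+1}-y_k}{L+1},\qquad p_i=\frac{y_{k+i}-y_k}\Delta,\qquad A=1+\frac{y_k}d.$$

Lemma 3 gives $N\rho(y_k)\Delta=1+O_\prec(1/L)$ and $p_i-i\prec1$. Let $t=y_k+p\Delta$, with $p_i<p<p_{i+1}$ and $K\le i\le L-K$. We split $S(t)$ into three parts.

*Far modes, $y_j>y_*$.* We may set $t=0$ and replace $\xi_j^2$ by $1$, with an error $O_\prec(N^{-1/8})$. Replacing $\mathbf 1_{y>y_*}/y$ by $1/(y+y_*)$ then costs $O({\rm Im}\,m(iy_*))\prec N^{-1/8}$. What remains is $T(-y_*)/\sigma$. By (18), the far modes contribute

$$q_0+O_\prec(N^{-1/8}). \tag{B3}$$

This estimate holds for all $|t|\le2dN^\theta$.

*Near modes, $j=k+l$ with $i-K<l\le i+K$.* Here $w_j=\frac{y_k}{N\sigma}\xi_j^2(1+O_\prec(1/L))$. Since $Ny_k\,r(y_k)^2/\sigma=(1-q_0)A^2$, their contribution is

$$(1-q_0)\frac{A^2}{\pi^2}\big(1+O_\prec(1/L)\big)\sum_{i-K<l\le i+K}\frac{\xi_{k+l}^2}{(p_l-p)^2}.$$

Let $M_i$ be the minimum of the last sum over $p\in(p_i,p_{i+1})$.

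*Remaining modes.* We use $w_j\prec y_j/N$. By (B2), modes outside $[t/2,2t]$ contribute $O_\prec(N^{-1/8})$. The others are at distance at least $K\Delta/2$ from $t$, so they contribute

$$O_\prec\Big(\frac{t\,{\rm Im}\,m(t+\sqrt{-1}\,K\Delta)}{K\Delta}\Big)=O_\prec(N^{2\theta}/K).$$

Thus, w.o.p., the gap contains two roots or none according as

$$M_i<\pi^2/A^2\qquad\text{or}\qquad M_i>\pi^2/A^2, \tag{B4}$$

unless the two sides agree to within a factor $1+o(N^{-1/200})$.

### 4. Comparison with the GOE

The statistics of the $M_i$ are needed in a layer of width $N^{-1/2}$ next to a moving wall, so we prove the required universality directly. The idea of comparing blocks conditioned on their exteriors is due to Bourgade, Erdős and Yau [17].

Define $p_i$ and $M_i$ in the same way for a block at the centre of the spectrum of an unconditioned GOE matrix. Let $\chi:\mathbb R\to[0,1]$ have Lipschitz constant at most $N^{1/200}$. It may depend on $y_k$. Put

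$$\Phi=\sum_{i=K}^{L-K}\chi(\ln M_i).$$

**Lemma 4.** *Simultaneously for all blocks, $\Phi-\mathbb E_{\rm GOE}\Phi\prec\sqrt L\,KN^{1/200}$.*

*Proof.* **Concentration.** Let $\bar\Phi$ be the average of $\Phi$ over $\xi$. Splitting the sum into $2K$ families of independent terms, Hoeffding's inequality gives $\Phi-\bar\Phi\prec\sqrt{LK}$.

Condition on the *exterior*, that is, on $\lambda$ and on all eigenvalues other than $y_{k+1},\dots,y_{k+L}$. By (15), the law $\nu$ of $0<p_1<\dots<p_L<L+1$ has density proportional to $\prod_{i<j}(p_j-p_i)\prod_ie^{-U(p_i)}$, with $U$ strictly convex. The GOE block has a conditional law $\tilde\nu$ of the same form, with a potential $\tilde U$.

The Brascamp–Lieb inequality [18] states that ${\rm Var}\,\psi\le\mathbb E[\nabla\psi\cdot(\mathcal H'')^{-1}\nabla\psi]$ for a density $e^{-\mathcal H}$ with $\mathcal H''>0$ on a convex domain. Let $s_j=p_{j+1}-p_j$. Keeping only nearest neighbours in $\mathcal H''$, we get, for functions of $s_1,\dots,s_{L-1}$,

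$${\rm Var}\,\psi\le\mathbb E\sum_j(s_j\partial_{s_j}\psi)^2. \tag{B5}$$

Multiplying one gap by $e^x$ changes at most $2K$ of the numbers $\ln M_i$, each by at most $2|x|$. For $\psi=\bar\Phi$, the sum in (B5) is therefore pointwise at most $R^2$, where $R=4\sqrt L\,KN^{1/200}$. Applying (B5) to powers of $\bar\Phi-\mathbb E_\nu\bar\Phi$ bounds its $l$-th moment by $C_lR^l$. Hence $\bar\Phi-\mathbb E_\nu\bar\Phi\prec R$.

**Interpolation.** Let $u=U-\tilde U$ and $W=\sum_i[u(p_i)-u(i)]$. For $0\le x\le1$, consider the measures $\nu_x\propto e^{-xW}\tilde\nu$. Their potentials are convex, so (B5) applies to each. By Cauchy–Schwarz,

$$|\mathbb E_\nu\bar\Phi-\mathbb E_{\tilde\nu}\bar\Phi|\le R\Big(\int_0^1{\rm Var}_{\nu_x}W\,dx\Big)^{1/2}=R\,\big(\mathbb E_{\tilde\nu}W-\mathbb E_\nu W\big)^{1/2}. \tag{B6}$$

It remains to show that both means of $W$ are $O_\prec(1)$.

**Good exteriors.** Call a block *regular* if $|p_j-j|\le N^\epsilon$ for all $j$, and

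$$\Big|U'(p)+\sum_{j=1}^L\frac1{p_j-p}-i\pi\Big|\le\frac{N^\epsilon}{{\rm Im}\,p}\qquad\text{for }|p|\le2L,\ {\rm Im}\,p>0.$$

For our block, the first two terms add up to $\Delta[NX(z)-\ell'(z)]$, with $z=y_k+p\Delta$. Regularity therefore holds w.o.p. by Lemma 3. For the GOE block it follows from (G2).

We also need to control small gaps. Integrating (15) by parts along $\sum_{l>j}\partial_{y_l}$ gives

$$\Big\langle\frac1{y_{j+1}-y_j}\Big\rangle\le\Big\langle\sum_{l>j}V'(y_l)\Big\rangle\le CN^2,$$

and the same holds for the GOE. By Markov's inequality, the two exteriors are thus w.o.p. *good*, in the following sense. The block is regular with conditional probability at least $1-1/N$. The conditional means of $\ln^2p_1$ and $\ln^2(L+1-p_L)$ are at most $N^\epsilon$.

**Difference of the potentials.** Fix two good exteriors, and a regular block for each. Their counting functions differ by at most $CN^\epsilon$. Subtracting the two regularity estimates gives $|u'(p)|\le CN^\epsilon/|{\rm Im}\,p|$.

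For real $x\in(0,L+1)$, the function $u'$ is analytic in the closed disc of centre $x$ and radius $\varrho=\frac12\min(x,L+1-x)$. On the boundary of this disc, $|(p-x)^2-\varrho^2|=2\varrho|{\rm Im}\,p|$. The maximum principle for $[(p-x)^2-\varrho^2]u'(p)$ gives

$$|u'(x)|\le\frac{CN^\epsilon}{\min(x,L+1-x)}.$$

Put $\Lambda=\ln L+|\ln p_1|+|\ln(L+1-p_L)|$. Then $|W|\le CN^{2\epsilon}\Lambda$ on regular blocks, and $|W|\le CLN^\epsilon\Lambda$ on all blocks. Both means of $W$ are therefore $O(N^{3\epsilon})$.

Insert this in (B6), average over the GOE exterior, and take a union bound over $k$. ∎

### 5. The reference model

Consider the unconditioned model (1) with a field of variance $\Gamma'$. As in [2], the Kac–Rice formula gives the mean density of multipliers $\mu$ of stationary points. It equals

$$2\rho_N(\mu)\,(1+\Gamma')^{-(N-1)/2}\Big(1+\frac{\Gamma'}2\Big)^{-1/2}\exp\frac{N\Gamma'\mu^2}{4(2+\Gamma')}, \tag{B7}$$

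where $\rho_N$ is the mean GOE eigenvalue density, of total mass $N$.

To see this, fix $\mathbf x$. The Jacobian is the absolute determinant of $\mu-J$ restricted to $\mathbf x^\perp$, and is independent of $J\mathbf x+\mathbf h$. So $\Gamma'$ enters only through the Gaussian density of $J\mathbf x+\mathbf h$ at $\mu\mathbf x$. At $\Gamma'=0$, each eigenvalue is counted twice.

Take $\Gamma'=A^2/N$ with $1/2\le A\le3N^\theta$. For $|\mu|\le N^{-1/2}$, expression (B7) equals $2\rho_N(\mu)e^{-A^2/2}(1+O(A^4/N))$. By (G2), the central block fills a deterministic interval up to $O_\prec(1)$ eigenvalues. On average, a fraction $e^{-A^2/2}+O(K/L)$ of its gaps therefore contain roots.

In this model the near modes give $(A^2/\pi^2)M_i(1+O_\prec(1/L))$ at their minimum, and the other modes contribute $O_\prec(A^2/K)$. The criterion for roots is again (B4).

Now choose $\chi(\ln M)$ above and below the indicator of $M<\pi^2/A^2$. Place its transition at a logarithmic distance between $N^{-1/200}$ and $2N^{-1/200}$ from the threshold. Comparing with reference models at slightly shifted values of $A$ gives

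$$\mathbb E_{\rm GOE}\Phi=L\big(e^{-A^2/2}+O(N^{-1/200})\big),$$

because $e^{-A^2/2}$ is Lipschitz in $\ln A$. By Lemma 4 and (B4), each block under $\mathbb Q_\sigma$ w.o.p. contains $2L(e^{-A^2/2}+O(N^{-1/200}))$ roots.

Tile the main range by blocks. The total error is $O(nN^{3\theta/2-1/200})=o(n)$. With $t=ud$ we have $N\,r(t)\,dt=n(1+u)u^{-1/2}du$. The number of roots with $t\le vd$ is therefore

$$\frac{2n}\pi\int_0^v\frac{1+u}{\sqrt u}\,e^{-(1+u)^2/2}\,du+o(n). \tag{B8}$$

### 6. Overlaps and energies

By (B2) and (B3), $S(-t_*)=q_0+o(1)<1$. By Lemma 3, $y_1\le2t_*$. The root $t_0$ of the ground state lies in $(-t_*,y_1)$, so $|t_0|\le2t_*=o(d)$. Also $2-\lambda_1=\delta+y_1=2d(1+o(1))$, which is the last limit in (6).

Let $\mathbf m$ be the projection of $(\lambda-J)^{-1}\mathbf h$ on the far modes. By (B3), $|\mathbf m|^2=q_0+o(1)$. Every stationary point with $|t|\le2dN^\theta$ has far component $\mathbf m+o(1)$, since $|t|/y_*\to0$.

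By Section B.3, all but $o(n)$ of the stationary points have the form

$$\mathbf x=\mathbf m+\mathbf x_{\rm near}+o(1),$$

where $\mathbf x_{\rm near}$ is supported on the $2K$ eigenvectors around the gap. These supports are disjoint for all but $O(Kn)=o(n^2)$ pairs. The weight of $\mathbf x_0$ on any one support is $O_\prec(K/(Nt))=o(1)$. This proves the two overlap limits in (6).

Finally, the definition of $\Psi$ gives the exact relation

$$H(\mathbf x)-H(\mathbf x_0)=\frac N2(t-t_0)(1-\mathbf x\cdot\mathbf x_0).$$

Since $Nd=\sqrt{aN}$, this relation turns (B8) into (5). All the estimates hold w.o.p. under $\mathbb Q_\sigma$, so (21) transfers them to the conditioned model. Theorem 1(ii) follows. ∎

## Appendix C: Probability at the wall

Ledoux and Rider [19] proved that, for all sufficiently small $x>0$,

$$C^{-1}e^{-CN^2x^3}\le\mathbb P(\lambda_1\le2-x)\le Ce^{-N^2x^3/C}.$$

**Upper bound.** If $e_{\min}\ge-1$, some $\lambda\in(\lambda_1,2]$ satisfies $\mathbf h\cdot(\lambda-J)^{-1}\mathbf h\le2-\lambda_1$. Hence $|\mathbf h|^2\le(2-\lambda_1)(2+\|J\|)$. Outside an event of probability $e^{-N\ln^2N/C}$, the right side is at most $CN^{-1/3}\ln^2N$. The field is this small with probability at most $(CN^{-1/3}\ln^2N)^{N/2}$.

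**Lower bound.** Let $x=N^{-1/3}$ and fix a small $\epsilon>0$. By the bound above and (G1), with probability at least $e^{-CN}$ we have $\lambda_1\le2-2x$ and $\|J\|\le\ln N$, and at most $\epsilon N$ eigenvalues exceed $2-\epsilon$. The matrix $B=2-x-J$ then satisfies $\det B\ge x^{\epsilon N}(\epsilon/2)^N$.

The ellipsoid $\mathbf h\cdot B^{-1}\mathbf h\le x$ lies in the unit ball, so its probability is at least $(x/C)^{N/2}\sqrt{\det B}$. On it $\Psi(2-x)\le2$, and therefore $e_{\min}\ge-1$. Letting $\epsilon\to0$ proves (8). ∎
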